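\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bone}{\mathbf{1}}

\begin{document}

\title{Decoupling inequalities for runs of multivariate random sequences,
and the shape of the $m$-th longest runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniformly random sequences with fixed numbers of $k$ kinds of letters are
studied. Suppose that one restriction is placed on the run lengths of each
letter type, and that the restrictions have probabilities $P_1,\dots,P_k$.
The probability that all of them hold is shown to be at most
$\prod P_i^{1/2}$, whatever the alphabet and the composition. If the
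restrictions survive the splitting of a run, as upper bounds on the longest
runs do, this probability is at least $\prod P_i$. If in addition every letter
frequency $p_i$ is at most $1/4$, it is at most $\prod P_i^{1-p_i}$. Neither
$1/2$ nor $1-p_i$ can be replaced by larger exponents valid for all lengths.
The $m$-th longest run of a single letter type is proved to have a log-concave
distribution. When the runs of all letter types are ranked together,
log-concavity can fail, but the $(m+1)$-th longest run has standard deviation
at most $1+7/(\sqrt{m+1}\,\log(1/p))$, where $p<1$ is the largest letter
frequency.
\end{abstract}

\section{Introduction}\label{S:intro}

Tests based on runs are a standard way to detect structure in a sequence of
letters, such as a DNA or protein sequence \citep{BK}. When there are several
letter types, it is natural to examine the runs of each type and then combine
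the findings. The difficulty is that the findings are dependent, since the runs
of one letter are created by the positions of the others.

One goal of this paper is to bound the effect of this dependence at every finite
length. For example, let a test reject randomness when the longest run of some
letter exceeds a cutoff chosen for that letter. Suppose that its size would be
$0.05$ if the letters behaved independently. We show that the true size lies
between $0.025$ and $0.05$ for every alphabet and every composition. For four
equally frequent letters it lies between $0.037$ and $0.05$. For a protein in
which no amino acid has frequency above $0.1$, it lies between $0.045$ and
$0.05$. The second goal concerns the $m$-th longest run, which \citet{Kong2024}
proposed for detecting a long run that has been broken by noise. In his numerical
example the distributions are unimodal and become narrower as $m$ grows. We
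examine how far these two features hold in general.

The distribution theory for several letter types goes back to \citet{Mood},
who gave exact formulas and normal limits for a fixed alphabet. Further exact
results are due to \citet{BD}, \citet{MSK} and \citet{Kong2006,Kong2024}.
Normal limits for pattern counts in the same model are proved by
\citet{Feray}. Kong's two-step method counts the arrangements of each letter
type alone and then joins them by a $k$-fold alternating sum. It gives the exact
probability of any set of restrictions, but the alternating signs hide how this
probability compares with the one-letter probabilities. We know of no earlier
two-sided comparison by products whose exponents are independent of $k$.

The closest inequalities come from other settings. Our lower bound has the form
of the inequality of \citet{Sidak} for normal vectors. \citet{FDS} proved
positive dependence for the fixed points of a random permutation. As in their
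problem, the lattice condition behind the FKG inequality fails here: for the
composition $(4,2,2)$ the numbers of runs can be $(4,2,1)$ or $(4,1,2)$, but not
$(4,1,1)$. The exponent $1/2$ occurs in the permanent inequality of \citet{CLL},
and exponents with sum $k-1$ are those of Young's convolution inequality
\citep{BL}. Log-concavity of the order statistics of independent, identically
distributed log-concave integer variables was proved by \citet{KKL}. Run lengths
require the corresponding result for variables with a fixed sum.

Our main tool is the reversal of a segment of the sequence. A reversal changes
the number of runs of at most two letter types, and changes them in the same
direction. Under random reversals, the number of runs of each type is a Markov
chain on its own. These facts let us use the semigroup argument of \citet{CLL}
and \citet{BCLM}, together with the idea of \citet{Harris} that jumps between
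comparable states produce positive correlation. The exponents $1-p_i$ need a
different argument. We run a power iteration of the kind studied by
\citet{Boyd}, and prove by counting reversals that it contracts.

The main results are Theorems~\ref{Th:half} and~\ref{Th:sharp}. Together they
give
\[
 \prod_{i=1}^k P(A_i)\;\le\; P(A_1\cap\dots\cap A_k)\;\le\;
 \prod_{i=1}^k P(A_i)^{1-p_i}
\]
whenever each $A_i$ is a restriction on the run lengths of the $i$-th letter
type that survives the splitting of a run. The lower bound holds for all
compositions, and the upper bound is proved when all frequencies $p_i$ are at
most $1/4$. With the exponent $1/2$ in place of $1-p_i$, the upper bound holds
for all compositions and all restrictions. Theorem~\ref{Th:lc} gives the
log-concavity of the $m$-th longest run of one letter type.
Theorem~\ref{Th:narrow} bounds the width of the distribution of the $m$-th longest
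run under both of Kong's definitions.

A run is a maximal block of equal letters, as in \citet{Mood}. We work in the
conditional model: there are $n_i\ge1$ letters of the $i$-th type,
$\bn=(n_1,\dots,n_k)$, and all arrangements are equally likely. We write
\[
 n=\sum_i n_i,\qquad p_i=n_i/n,\qquad B_i=n-n_i+1 .
\]
Thus $B_i$ is the number of gaps, including the two ends, that the other letters
leave for the $i$-th type. The number of runs of this type is $r_i$, and $L_i$ is
the list of their lengths from left to right. A function of $L_i$ is called
\emph{increasing} if it does not decrease when an entry of the list is replaced
by two consecutive positive entries with the same sum. An event is increasing if
its indicator is. Increasing events therefore favor many short runs. Ranks start
at $0$, so the index $m$ refers to the $(m+1)$-th longest run, whose length is
taken to be $0$ if it does not exist.

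Section~\ref{S:general} proves the inequalities for general restrictions.
Section~\ref{S:first} treats runs ranked within each letter type, and
Section~\ref{S:second} treats runs ranked over all letter types.

\section{A general decoupling method for run-related distributions}
\label{S:general}

Let $S\subseteq\{1,\dots,k\}$ be the set of letter types that are restricted.
We first reduce functions of the run lengths to functions of the numbers of runs.
This is the two-step method of \citet{Kong2024} in probabilistic form.

\begin{lemma}\label{L:reduce}
For $i\in S$ let $f_i\ge0$ be a function of $L_i$, and let $\bar f_i(r)$ be its
average over the lists of $r$ positive integers with sum $n_i$. Then
$Ef_i=E\bar f_i(r_i)$, and for $0<\gamma_i\le1$,
\[
 E\prod_{i\in S}f_i^{\gamma_i}\le E\prod_{i\in S}\bar f_i(r_i)^{\gamma_i},
\]
with equality if all $\gamma_i=1$. If $f_i$ is increasing, then $\bar f_i$ is
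nondecreasing.
\end{lemma}

\begin{proof}
A sequence is specified by the order of the types of its runs and by the lists
$L_i$. Once $\br=(r_1,\dots,r_k)$ is given, these can be chosen separately. Hence,
given $\br$, the lists are independent and uniform, and the first assertions
follow from Jensen's inequality. A list with $r$ entries corresponds to a subset
of size $r-1$ of the $n_i-1$ spaces between $n_i$ letters. Adding a uniformly
chosen new space to a uniform subset gives a uniform subset and splits one entry.
This proves the last assertion.
\end{proof}

Put a marker $*$, which belongs to no letter type, at both ends of the sequence.
The $n+1$ ordered pairs of neighboring symbols are called \emph{bonds}. Then $r_i$
equals $n_i$ minus the number of bonds $(i,i)$. For two distinct bond positions,
the \emph{reversal} writes the segment between them backwards. Each reversal is an
involution of the set of sequences.

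\begin{lemma}\label{L:reversal}
A reversal changes at most two of $r_1,\dots,r_k$, each by one. If it changes two,
it changes them in the same direction. In any sequence with $r_i=r$, exactly
$(n_i-r)(B_i-r)$ reversals raise $r_i$, and exactly $r(r-1)$ lower it.
\end{lemma}

\begin{proof}
The reversal between the bonds $(a,b)$ and $(c,d)$ replaces them by $(a,c)$ and
$(b,d)$. It preserves the other bonds as unordered pairs. So the change in $r_i$
is
\[
 (1_{a=i}-1_{d=i})(1_{b=i}-1_{c=i}).
\]
Only the types $a$ and $d$ can be affected. If both are, then either $b=a$ and
$c=d$, and both numbers rise, or $c=a$ and $b=d$, and both fall.

The number $r_i$ rises exactly when one bond is $(i,i)$ and the other does not
contain $i$. There are $n_i-r$ bonds of the first kind and
$n+1-(n_i-r)-2r=B_i-r$ of the second. It falls exactly when the two bonds are both
left ends, or both right ends, of runs of type $i$. This gives $2\binom r2$
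choices.
\end{proof}

\begin{theorem}\label{Th:half}
For every composition $\bn$ and all functions $f_i\ge0$ of $L_i$,
\begin{equation}\label{E:half}
 E\prod_{i\in S}f_i^{1/2}\le\prod_{i\in S}(Ef_i)^{1/2}.
\end{equation}
If all the $f_i$ are increasing, then
\begin{equation}\label{E:sidak}
 E\prod_{i\in S}f_i\ge\prod_{i\in S}Ef_i .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{L:reduce} we may take $f_i$ to be a function of $r_i$, nondecreasing
in the case of Eq.~\eqref{E:sidak}. By continuity we may take it to be positive.

For a function $h$ of the sequence $\omega$, let
$\mathcal Lh(\omega)=\sum(h(\omega')-h(\omega))$, where the sum is over all
reversals $\omega\mapsto\omega'$. Since reversals are bijections,
$E\mathcal Lh=0$. By Lemma~\ref{L:reversal}, $\mathcal L$ acts on functions of
$r_i$ as the generator of an irreducible birth and death chain on
$\{1,\dots,\min(n_i,B_i)\}$. Hence $u_i=e^{t\mathcal L}f_i$ is a positive function
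of $r_i$ alone, and it tends to the constant $Ef_i$ as $t\to\infty$. If $f_i$ is
nondecreasing then so is $u_i$, because two independent copies of a birth and
death chain cannot pass each other without meeting.

Let $U=\prod_{i\in S}u_i^\gamma$, with $\gamma=1/2$ or $\gamma=1$. For a reversal
$\omega\mapsto\omega'$ put $x_i=u_i(\omega')/u_i(\omega)$. Differentiating and
subtracting $E\mathcal LU=0$, we get
\[
 \frac{d}{dt}EU
 =E\Big[U\sum_{\text{reversals}}
   \Big\{\gamma\sum_{i\in S}(x_i-1)-\prod_{i\in S}x_i^\gamma+1\Big\}\Big].
\]
For each reversal at most two of the $x_i$ differ from $1$. Call them $x$ and $y$,
using the value $1$ if there are fewer.

For $\gamma=1/2$ the expression in braces is $(\sqrt x-\sqrt y)^2/2\ge0$. For
$\gamma=1$ it is $-(x-1)(y-1)$. This is at most $0$ when the $u_i$ are
nondecreasing, since the two numbers of runs move in the same direction. Comparing
$t=0$ with $t=\infty$ gives both inequalities.
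\end{proof}

H\"older's inequality gives Eq.~\eqref{E:half} only with the exponent $1/|S|$.
For increasing functions the exponent can be raised beyond $1/2$. To do this we
measure how steep a positive nondecreasing function $g$ on $\{1,\dots,n_j\}$ is by
\[
 s_j(g)=n_j\max_{2\le r\le n_j}\Big(1-\frac{g(r-1)}{g(r)}\Big),
\]
with $s_j(g)=0$ if $n_j=1$. Thus $0\le s_j(g)<n_j$. The next lemma bounds the
steepness that all the other letter types together can pass on to one type.

\begin{lemma}\label{L:steep}
Suppose that $n_j\le n/3$ for all $j$. Fix $i$, and for $j\ne i$ let $g_j$ be
positive and nondecreasing with $s_j(g_j)\le\kappa\le n/3$. Put
\[
 H(r)=E\Big[\prod_{j\ne i}g_j(r_j)\;\Big|\;r_i=r\Big],\qquad 1\le r\le n_i .
\]
Then for $2\le r\le n_i$,
\begin{equation}\label{E:steep}
 0\le 1-\frac{H(r-1)}{H(r)}\le\Big(1-\frac1n\Big)\frac{\kappa}{n-n_i-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
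Delete the letters of type $i$, and join the two ends of what remains through a
single marker $*$. This gives an oriented circle $v$ with $B_i$ symbols and $B_i$
bonds. Call a bond of $v$ \emph{cut} if a run of type $i$ stood there, and let $C$
be the set of cut bonds. Each pair $(v,C)$ with $|C|=r$ comes from
$\binom{n_i-1}{r-1}$ sequences, so $(v,C)$ is uniform given $r_i=r$. For $j\ne i$,
the number $r_j$ equals $n_j$ minus the number of uncut bonds $(j,j)$. Write
$G(v,C)=\prod_{j\ne i}g_j(r_j)$.

A \emph{configuration} is a triple $(v,C,e)$ with $|C|=r$ and $e\in C$. Give it the
weight $G(v,C)$, and let $Q$ be the probability distribution proportional to the
weight. For a uniformly chosen configuration, $(v,C\setminus\{e\})$ is a uniform
pair with $r-1$ cuts. Therefore
\[
 1-\frac{H(r-1)}{H(r)}=E_Q\Big[1-\frac{G(v,C\setminus\{e\})}{G(v,C)}\Big].
\]
Removing the cut at $e$ has no effect unless $e=(j,j)$ for some $j$, in which case
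it lowers $r_j$ by one. Hence
\begin{equation}\label{E:first}
 0\le1-\frac{H(r-1)}{H(r)}\le\sum_{j\ne i}\frac{\kappa}{n_j}\,Q\{e=(j,j)\}.
\end{equation}

Fix $j$ and a configuration with $e=(j,j)$ and weight $G$. Choose a bond
$e'=(c,d)$ with $c\ne j$, which can be done in $B_i-n_j$ ways. Reverse the arc that
leads forward from $e$ to $e'$. The bonds inside the arc carry their cuts with
them, while $e$ and $e'$ each stay cut or uncut as before. We obtain a
configuration with $e=(j,c)$, together with a second bond $e'=(j,d)$. On
configurations with a marked second bond this operation is an involution, so it is
injective.

Since $e$ is cut, only the change at $e'$ can affect the weight. If $d\ne j$ or
$e'$ is cut, no uncut bond of equal letters is created, and the weight does not
fall. Otherwise $r_j$ falls by one, and the new weight is at least
$(1-\kappa/n_j)G$. The second case occurs for at most $n_j$ choices of $e'$. So the
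new weights, summed over $e'$, total at least $(B_i-n_j-\kappa)G$.

On the other hand, a configuration with $e=(j,c)$, $c\ne j$, has only $n_j-1$ other
bonds that begin with $j$. It is therefore obtained at most $n_j-1$ times, and
\[
 (B_i-n_j-\kappa)\,Q\{e=(j,j)\}\le(n_j-1)\,Q\{e=(j,c)\text{ for some }c\ne j\}.
\]
Adding $(n_j-1)Q\{e=(j,j)\}$ to both sides gives
\[
 (n-n_i-\kappa)\,Q\{e=(j,j)\}\le(n_j-1)\,Q\{e\text{ begins with }j\}.
\]
Substitute this in Eq.~\eqref{E:first}. The events on the right are disjoint for
different $j$, and $(n_j-1)/n_j\le1-1/n$, so Eq.~\eqref{E:steep} follows.
\end{proof}

Define
\[
 \gamma(p)=
 \begin{cases}
  1-p & 0<p\le 1/4,\\
  (2-5p)/(2-4p) & 1/4\le p\le1/3 .
 \end{cases}
\]
This function decreases continuously from $1$ to $1/2$.

\begin{theorem}\label{Th:sharp}
Suppose that $p_i\le1/3$ for all $i\in S$. Then for all increasing functions
$f_i\ge0$ of $L_i$,
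\begin{equation}\label{E:sharp}
 E\prod_{i\in S}f_i^{\gamma(p_i)}\le\prod_{i\in S}(Ef_i)^{\gamma(p_i)}.
\end{equation}
In particular, if $p_i\le1/4$ and $A_i$ is an increasing event determined by $L_i$
for each $i\in S$, then
\begin{equation}\label{E:sandwich}
 \prod_{i\in S}P(A_i)\le P\Big(\bigcap_{i\in S}A_i\Big)
 \le\prod_{i\in S}P(A_i)^{1-p_i}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $S$ is not empty, so that $n\ge3$. Replace the letters whose
types lie outside $S$ by distinct symbols, and give these the function $1$. This
does not change the joint distribution of the $L_i$, $i\in S$. So we may assume that
$S$ contains all types and that all $n_i\le n/3$. By Lemma~\ref{L:reduce} and
continuity, we may also assume that $f_i$ is a positive nondecreasing function of
$r_i$.

Put $\gamma_i=\gamma(p_i)$, $\sigma_i=\gamma_i/(1-\gamma_i)$ and
$g_i=f_i^{\gamma_i}$. We must show that
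\[
 J(g_1,\dots,g_k)=\frac{E\prod_i g_i(r_i)}
 {\prod_i\big(Eg_i(r_i)^{1/\gamma_i}\big)^{\gamma_i}}\le1 .
\]
Fix $i$ and let $H$ be as in Lemma~\ref{L:steep}. The numerator equals
$E[g_i(r_i)H(r_i)]$. By H\"older's inequality and its case of equality, replacing
$g_i$ by $H^{\sigma_i}$ does not lower $J$. If $s_j(g_j)\le\kappa\le n/3$ for all
$j\ne i$, the lemma shows that $H^{\sigma_i}$ is positive and nondecreasing, with
\[
 s_i(H^{\sigma_i})\le T_i(\kappa):=
 n_i\Big[1-\Big(1-\Big(1-\frac1n\Big)\frac{\kappa}{n-n_i-\kappa}\Big)^{\sigma_i}\Big].
\]
Since $\kappa\le n-n_i-\kappa$, the function $T_i$ is continuous on $[0,n/3]$ and
takes values in $[0,n_i)$. We claim that
\begin{equation}\label{E:contract}
 T_i(\kappa)<\kappa\qquad\text{for }0<\kappa\le n/3 .
\end{equation}

This is clear if $\kappa\ge n_i$. Otherwise put $\beta=\kappa/n_i<1$ and
$\eta=p_i/(1-p_i)\le1/2$. We first check that
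\begin{equation}\label{E:coef}
 \sigma_i(2^\nu-1)\eta^\nu\le1\qquad(\nu=1,2,\dots).
\end{equation}
If $p_i\le1/4$, then $\sigma_i=1/\eta$ and $\eta\le1/3$, so Eq.~\eqref{E:coef}
follows from $2^\nu-1\le3^{\nu-1}$. If $p_i\ge1/4$, then $\sigma_i=2/\eta-3$ and
$1/3\le\eta\le1/2$, and the left side is $(2^\nu-1)\eta^{\nu-1}(2-3\eta)$. For
$\nu=1,2,3$ its maxima on this interval are $1$, $1$ and $224/243$. For $\nu\ge4$ it
increases with $\eta$, up to the value $1-2^{-\nu}$. By Eq.~\eqref{E:coef},
\[
 -\sigma_i\log\Big(1-\frac{\kappa}{n-n_i-\kappa}\Big)
 =\sigma_i\log\frac{1-\eta\beta}{1-2\eta\beta}
 =\sum_{\nu\ge1}\sigma_i(2^\nu-1)\eta^\nu\,\frac{\beta^\nu}{\nu}
 \le-\log(1-\beta).
\]
This gives $T_i(\kappa)\le n_i\beta=\kappa$, and the factor $1-1/n$ makes the
inequality strict. Eq.~\eqref{E:contract} is proved.

Now replace $g_1,\dots,g_k$ in turn, and repeat this round indefinitely. Let
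$\kappa_0=n/3$ and $\kappa_{t+1}=\max_iT_i(\kappa_t)$. By induction, all the
$s_j(g_j)$ are at most $\kappa_t$ throughout round $t+1$, and at most
$\kappa_{t+1}$ at its end. By Eq.~\eqref{E:contract} and continuity, $\kappa_t$
decreases to $0$. Hence each $g_j/g_j(n_j)$ tends to the constant $1$. Since $J$ is
unchanged by rescaling the $g_j$, it tends to $1$. As $J$ never fell, its initial
value was at most $1$.

Eq.~\eqref{E:sandwich} follows by applying Eqs.~\eqref{E:sidak}
and~\eqref{E:sharp} to indicators.
\end{proof}

Take the $A_i$ to be the acceptance regions of one-letter tests, with
$\prod P(A_i)=1-\alpha$. The test that rejects when any one of them rejects always
has size at least $1-\sqrt{1-\alpha}$. If the $A_i$ are increasing, its size is at
most $\alpha$. If also $p=\max_{i\in S}p_i\le1/4$, its size is at least
$1-(1-\alpha)^{1-p}\ge(1-p)\alpha$. These bounds give the figures in
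Section~\ref{S:intro}. We show next that the exponents cannot be improved.

\begin{proposition}\label{P:opt}
Let $k\ge2$, and let $p_1,\dots,p_k$ be positive rationals with sum $1$. Suppose
that $\gamma_1,\dots,\gamma_k>0$ satisfy
$P(\bigcap_iA_i)\le\prod_iP(A_i)^{\gamma_i}$ for all compositions with these
frequencies and all increasing events $A_i$ determined by $L_i$. Then
\[
 \sum_i\gamma_i\le k-1=\sum_i(1-p_i).
\]
\end{proposition}

\begin{proof}
\citet{Mood} proved that the variables
\[
 Z_i^{(n)}=\frac{r_i-np_i(1-p_i)}{p_i(1-p_i)\sqrt n}
\]
converge jointly in distribution to a centered normal vector $Z$. Its covariance
matrix $\Sigma$ has $\Sigma_{ii}=1$ and
$\Sigma_{ij}=p_ip_j/((1-p_i)(1-p_j))$ for $i\ne j$. The events
$\{Z_i^{(n)}\ge t\}$ are increasing. Letting $n\to\infty$, we get for $t>0$
\[
 P(Z_i\ge t\text{ for all }i)\le\exp\Big(-\frac{t^2}2\sum_i\gamma_i\Big).
\]
The vector $w=(1-p_1,\dots,1-p_k)$ satisfies $\Sigma w=\bone$ and
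$w\cdot\bone=k-1$, where $\bone=(1,\dots,1)$. Shifting the mean of $Z$ by $t\bone$
gives
\begin{align*}
 P(Z_i\ge t\text{ for all }i)
 &=e^{-(k-1)t^2/2}\,E\big[e^{-t\,w\cdot Z};\ Z_i\ge0\text{ for all }i\big]\\
 &\ge e^{-(k-1)(t^2/2+t)}\,P\big(Z\in(0,1)^k\big).
\end{align*}
The last probability is positive because $\bone/2$ lies in the range of $\Sigma$.
Now let $t\to\infty$.
\end{proof}

Thus, when all types are restricted, no exponent in the upper bound of
Eq.~\eqref{E:sandwich} can be raised for all lengths without lowering another. The
case $k=2$ shows that $1/2$ is the best constant in Eq.~\eqref{E:half}.

The upper bound in Eq.~\eqref{E:sandwich} does not extend to arbitrary events.
For four equally frequent letters and $A_i=\{r_i=1\}$, Stirling's formula shows
that the intersection has probability $e^{-(1.386\ldots+o(1))n}$, whereas
$\prod P(A_i)^{3/4}=e^{-(1.687\ldots+o(1))n}$. We do not know whether the condition
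$p_i\le1/4$ is needed. For $k=2$ it is not, by H\"older's inequality.

The function that joins the letter types in the two-step method is $F(\bn)$, the
number of sequences in which no two neighbors are equal. Taking
$A_i=\{r_i=n_i\}$ bounds it by products.

\begin{corollary}\label{C:F}
Let $\theta_i=\binom{n-n_i+1}{n_i}\big/\binom{n}{n_i}$. For every $\bn$,
\[
 \prod_i\theta_i\le\frac{n_1!\cdots n_k!}{n!}\,F(\bn)\le\prod_i\theta_i^{1/2}.
\]
If all $p_i\le1/4$, the upper bound can be replaced by $\prod_i\theta_i^{1-p_i}$.
\end{corollary}

Both bounds vanish exactly when $F(\bn)$ does. Table~\ref{T:F} lists some values.

\begin{table}[ht]
\centering
\caption{Probability that no two neighbors are equal, with the bounds of
Corollary~\ref{C:F}.}\label{T:F}
\begin{tabular}{c|c|c|c|c}
\hline\hline
$k$ & $n_i$ & $\prod\theta_i$ & exact & $\prod\theta_i^{1-p_i}$\\
\hline
$4$ & $2$ & $0.3164$ & $0.3429$ & $0.4219$\\
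$4$ & $3$ & $0.0885$ & $0.1118$ & $0.1623$\\
$5$ & $2$ & $0.3277$ & $0.3481$ & $0.4096$\\
$10$ & $2$ & $0.3487$ & $0.3583$ & $0.3874$\\
\hline
\end{tabular}
\end{table}

\section{The first definition: joint bounds and log-concavity within a letter type}
\label{S:first}

Let $l_0^{(i)}\ge l_1^{(i)}\ge\cdots$ be the run lengths of the $i$-th letter type.
The one-letter probabilities are given by a single sum \citep{Kong2024}: for
$q\ge1$,
\[
 P\big(l_m^{(i)}\ge q\big)=\binom n{n_i}^{-1}
 \sum_{j=m+1}^{\lfloor n_i/q\rfloor}(-1)^{j-m-1}
 \binom{j-1}m\binom{B_i}j\binom{n-qj}{n-n_i}.
\]
A related statistic for a run broken into $m+1$ pieces is the total length
$t_m^{(i)}=l_0^{(i)}+\dots+l_m^{(i)}$. Splitting a run cannot raise it, so the
event $\{t_m^{(i)}\le q\}$ is increasing. Theorems~\ref{Th:half}
and~\ref{Th:sharp} give the following.

\begin{corollary}\label{C:joint}
For all compositions, all ranks $m_i$ and all cutoffs $q_i$,
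\begin{align*}
 P\big(l_{m_i}^{(i)}\le q_i\text{ for all }i\big)
 &\le\prod_iP\big(l_{m_i}^{(i)}\le q_i\big)^{1/2},\\
 \prod_iP\big(t_{m_i}^{(i)}\le q_i\big)\le
 P\big(t_{m_i}^{(i)}\le q_i\text{ for all }i\big)
 &\le\prod_iP\big(t_{m_i}^{(i)}\le q_i\big)^{1/2}.
\end{align*}
In the second line, $1/2$ can be replaced by $\gamma(p_i)$ if all $p_i\le1/3$.
\end{corollary}

With all $m_i=0$, the second line concerns the longest runs. Its lower bound can
fail for $l_m^{(i)}$ itself when $m\ge1$, because splitting one long run may create
two. Among the $28$ sequences with $\bn=(6,2)$, there are $27$ with
$l_2^{(1)}\le1$, $21$ with $l_0^{(2)}\le1$, and $20$ with both, and
$20\cdot28<27\cdot21$.

We turn to the shape of the one-letter distribution. Call a nonnegative sequence
$\pi$ on the integers \emph{log-concave} if
\[
 \pi(q)\pi(q')\le\pi(q+1)\pi(q'-1)\qquad\text{whenever }q'\ge q+2 .
\]
This is the usual condition $\pi(q)^2\ge\pi(q-1)\pi(q+1)$ together with the absence
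of internal zeros, and it implies unimodality.

Fix a log-concave $\pi$ that vanishes on the negative integers, and fix integers
$0\le m\le D$. For $\bt\in\mathbb Z^D$, let $K(\bt,M)$ be the sum of
$\prod_j\pi(x_j)$ over all $x\in\mathbb Z^D$ such that
\[
 \sum_jx_j=M,\qquad x_j\ge t_j\ \ (j\le m),\qquad x_j\le t_j\ \ (j>m).
\]

\begin{lemma}\label{L:exchange}
If $t_j<t_j'$ for all $j$, and $M>M'$, then
\[
 K(\bt,M)\,K(\bt',M')\le K(\bt+\bone,M-1)\,K(\bt'-\bone,M'+1).
\]
\end{lemma}

\begin{proof}
Both sides are sums over pairs $(x,x')$. We compare the terms with a given value of
$y=x+x'$, where $\sum_jy_j=M+M'$. The function $x_j\mapsto\pi(x_j)\pi(y_j-x_j)$ has
finite support, is symmetric about $y_j/2$, and is unimodal. So it is a nonnegative
combination of indicators of integer intervals $I_j=[y_j-e_j,e_j]$. By linearity we
may replace it by one such indicator.

On the left side, the bounds on $x_j$ and $x_j'$ say that $x_j\in\Lambda_j$, where
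\[
 \Lambda_j=[t_j,\,y_j-t_j']\quad(j\le m),\qquad
 \Lambda_j=[y_j-t_j',\,t_j]\quad(j>m).
\]
On the right side they say that $x_j\in\Lambda_j+1$. Put $V_j=I_j\cap\Lambda_j$ and
$V_j'=I_j\cap(\Lambda_j+1)$. It remains to show that
\begin{equation}\label{E:count}
 \#\Big\{x\in\prod_jV_j:\sum_jx_j=M\Big\}\le
 \#\Big\{x\in\prod_jV_j':\sum_jx_j=M-1\Big\}.
\end{equation}

We may assume that no $V_j$ is empty. The endpoints of $\Lambda_j$ add up to
$y_j+t_j-t_j'\le y_j-1$. There are two cases.
\begin{enumerate}
\item If $\max\Lambda_j\ge e_j$, then $\min\Lambda_j\le y_j-e_j-1$. Hence
$V_j=V_j'=I_j$, with midpoint $y_j/2$.
\item If $\max\Lambda_j<e_j$, then $V_j+1\subseteq V_j'$. The right endpoint of
$V_j$ is $\max\Lambda_j$, and the left one is $\min\Lambda_j$ or $y_j-e_j$. In
either event the midpoint of $V_j$ is at most $(y_j-1)/2$.
\end{enumerate}
Let $\nu$ be the number of indices in the second case, and let $\phi(z)$ count the
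points of $\prod_jV_j$ with coordinate sum $z$. The left side of
Eq.~\eqref{E:count} is $\phi(M)$, and the right side is at least $\phi(M-1-\nu)$.
As a convolution of indicators of intervals, $\phi$ is symmetric and unimodal. Its
center is at most
\[
 \frac{M+M'-\nu}2\le\frac{M+(M-1-\nu)}2 .
\]
So $M-1-\nu$ is at least as close to the center as $M$ is, and
$\phi(M-1-\nu)\ge\phi(M)$.
\end{proof}

\begin{theorem}\label{Th:lc}
Let $\pi$ be log-concave and zero on the negative integers. Let $(X_1,\dots,X_B)$
have probability proportional to $\prod_j\pi(x_j)$ on the integer vectors with
$\sum_jx_j=N$, where the total weight is assumed positive. Then every order
statistic of $X_1,\dots,X_B$ has a log-concave distribution. In particular, for
every $\bn$, $i$ and $m$, the distribution of $l_m^{(i)}$ is log-concave, and hence
unimodal.
\end{theorem}

\begin{proof}
Rank the coordinates by decreasing value, breaking ties by increasing index. Let
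$0\le m<B$, and let $P_m(q)$ be the probability that the $(m+1)$-th ranked value is
$q$. Split this event according to the index $j$ of that coordinate and the set $R$
of the $m$ indices ranked before it. The part belonging to $(j,R)$ is
\[
 X_j=q,\qquad X_u\ge q+1_{u>j}\ \ (u\in R),\qquad
 X_u\le q-1_{u<j}\ \ (u\notin R\cup\{j\}).
\]
Take $D=B-1$ and list the coordinates in $R$ first. This part then has weight
$\pi(q)K(q\bone+\delta,N-q)$, where
$\delta=\delta(j,R)\in\{0,1\}^m\times\{-1,0\}^{D-m}$ does not depend on $q$. Thus
\[
 P_m(q)\propto\pi(q)\sum_{(j,R)}K\big(q\bone+\delta(j,R),\,N-q\big).
\]

Let $q'\ge q+2$. Any two of the vectors $\delta,\delta'$ differ by at most one in
each coordinate. So Lemma~\ref{L:exchange} applies with $\bt=q\bone+\delta$,
$\bt'=q'\bone+\delta'$, $M=N-q$ and $M'=N-q'$. Summing over all pairs of parts, and
using the log-concavity of $\pi$, we obtain
$P_m(q)P_m(q')\le P_m(q+1)P_m(q'-1)$.

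For runs, let $X_1,\dots,X_{B_i}$ be the numbers of letters of type $i$ in the gaps
left by the other letters. This vector is uniform on the nonnegative integer
vectors with sum $n_i$, which is the case $\pi(x)=1$ for $x\ge0$. Its $(m+1)$-th
largest coordinate is $l_m^{(i)}$. For $m\ge B_i$ we have $l_m^{(i)}=0$, and there
is nothing to prove.
\end{proof}

The choice $\pi(x)=1/x!$ gives a result of independent interest. When $N$ balls are
thrown independently and uniformly into $B$ boxes, the largest occupancy has a
log-concave distribution, and so does the occupancy of any other rank.

\section{The second definition: narrowing when the letter types are pooled}
\label{S:second}

Now rank together the runs of all the letter types in a nonempty set $S$, and write
their lengths as $l_0\ge l_1\ge\cdots$. The second definition of \citet{Kong2024}
is the case $S=\{1,\dots,k\}$, and the first is the case $S=\{i\}$. The event
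$\{l_0\le q\}$ is the intersection of the increasing events $\{l_0^{(i)}\le q\}$,
so Section~\ref{S:general} bounds its probability from both sides.

Theorem~\ref{Th:lc} does not extend to pooled runs. For $\bn=(7,1)$ with both types
pooled, $l_1$ takes the values $1,2,3$ with probabilities $4/8,2/8,2/8$. Nor does
the variance always decrease with $m$. For $\bn=(2,1)$, the variances of
$l_0,l_1,l_2$ are $2/9,0,2/9$. What does hold for all compositions is a bound on
the width that decreases with $m$.

For $q\ge1$, let $W_i(q)$ be the number of runs of type $i$ of length at least $q$,
and let $W(q)=\sum_{i\in S}W_i(q)$. Then $l_m\ge q$ exactly when $W(q)\ge m+1$.
Counting over the $B_i$ gaps gives
\[
 \mu(q):=EW(q)=\sum_{i\in S:\,n_i\ge q}B_i\,
 \frac{n_i(n_i-1)\cdots(n_i-q+1)}{n(n-1)\cdots(n-q+1)} .
\]
With $p=\max_{i\in S}p_i$, it follows that
\begin{equation}\label{E:decay}
 \mu(q+1)\le p\,\mu(q).
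\end{equation}

\begin{lemma}\label{L:mgf}
For every real $\theta$,
\[
 Ee^{\theta W(q)}\le\exp\big\{\mu(q)(e^{2\theta}-1)/2\big\}.
\]
\end{lemma}

\begin{proof}
We first treat one letter type, using the negative dependence of the gap sizes
$X_1,\dots,X_{B_i}$ \citep[see][]{JP}. Given $X_1$, the remaining gap sizes are
uniform with sum $n_i-X_1$. A uniform vector with a given sum can be generated by
P\'olya's urn, one unit at a time, so it increases stochastically with the sum.

Let $h(x)=\exp(2\theta\,1_{x\ge q})$, which is positive and monotone. For each $j$,
the functions $h(X_1)$ and $E[h(X_2)\cdots h(X_j)\mid X_1]$ are then monotone in
$X_1$ in opposite directions, so their covariance is not positive. By symmetry and
induction on $j$,
\[
 Ee^{2\theta W_i(q)}\le\big(Eh(X_1)\big)^{B_i}
 \le\exp\big\{(e^{2\theta}-1)\,EW_i(q)\big\}.
\]
Now apply Eq.~\eqref{E:half} with $f_i=e^{2\theta W_i(q)}$.
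\end{proof}

\begin{theorem}\label{Th:narrow}
Suppose that $p=\max_{i\in S}p_i<1$, and put $\lambda=\log(1/p)$. Let $q_m$ be the
number of integers $q\ge1$ with $\mu(q)\ge m+1$. Then for all integers $m,j\ge0$,
\begin{equation}\label{E:narrow}
 P\big(|l_m-q_m|>j\big)\le
 2\exp\Big\{-\frac{m+1}2\big(e^{-\lambda j}-1+\lambda j\big)\Big\}.
\end{equation}
Consequently the standard deviation of $l_m$ is at most
\begin{equation}\label{E:sd}
 1+\frac{7}{\lambda\sqrt{m+1}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $M=m+1$ and $\psi(u)=e^{-u}-1+u$. By Eq.~\eqref{E:decay},
$\mu(q_m+1+j)\le Me^{-\lambda j}$. Markov's inequality and Lemma~\ref{L:mgf}, with
$\theta=\lambda j/2$, give
\[
 P(l_m>q_m+j)=P\big(W(q_m+1+j)\ge M\big)\le e^{-M\psi(\lambda j)/2}.
\]
The event $l_m<q_m-j$ is empty unless $q_m-j\ge1$. In that case
$\mu(q_m-j)\ge Me^{\lambda j}$, and the choice $\theta=-\lambda j/2$ gives
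\[
 P(l_m<q_m-j)=P\big(W(q_m-j)<M\big)\le e^{-M\psi(-\lambda j)/2}.
\]
Since $\psi(-u)\ge\psi(u)$ for $u\ge0$, Eq.~\eqref{E:narrow} follows.

Let $Y=\lambda\sqrt M\,\max(|l_m-q_m|-1,0)$. For $u\ge0$ the function $\psi$ is
increasing, and $\psi(u)\ge u^2/(2+u)$. Hence
$M\psi(v/\sqrt M)\ge v^2/(2+v)\ge v-2$ for $v\ge0$. Eq.~\eqref{E:narrow} with
$j=\lceil v/(\lambda\sqrt M)\rceil$ now gives $P(Y>v)\le2e^{1-v/2}$. Integrating,
we get $EY^2\le16e<49$. Eq.~\eqref{E:sd} follows from Minkowski's inequality.
\end{proof}

Up to constant factors, neither term of Eq.~\eqref{E:sd} can be reduced. For the
first term, pool $k$ types with two letters each. By Corollary~\ref{C:F},
$P(l_0=1)\to1/e$ as $k\to\infty$. So the variance of $l_0$ stays away from zero
although $\lambda\to\infty$.

For the second term, pool two types with $n_2=B-1>m$ fixed, and let
$n_1\to\infty$. Then $\lambda n_1\to B-1$, and $l_m/n_1$ converges in distribution
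to the $(m+1)$-th largest of $B$ uniform spacings $\xi_1,\dots,\xi_B$ of the unit
interval. By the representation of \citet{Renyi}, this limit is distributed as
$\sum_{j=m+1}^B\xi_j/j$. Therefore
\[
 \lambda^2\operatorname{Var}(l_m)\to\frac{(B-1)^2}{B(B+1)}
 \Big[\sum_{j=m+1}^B\frac1{j^2}-\frac1B\Big(\sum_{j=m+1}^B\frac1j\Big)^2\Big].
\]
As $B\to\infty$, the right side tends to $\sum_{j>m}j^{-2}$, which exceeds
$1/(m+1)$.

\end{document}
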